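# Wasserstein Distributionally Robust Optimization with an Unknown Transport Constant: Half of the Curse of Dimensionality Returns

Claude

*Autonomous unpublished manuscript*

If the data satisfy Talagrand's inequality with constant $\tau$, a 2-Wasserstein ball with radius of order $\sqrt{\tau/n}$ yields an upper confidence bound on the true loss. We determine what remains of this guarantee when $\tau$ is unknown and the radius must be calibrated from the sample. For data in $[0,1]^d$ with $d\ge3$, the best loss-independent radius has worst-case order $n^{-1/4-1/(2d)}$, up to a factor $(\log n)^{1/(2d)}$, even if the true constant is bounded. This is the geometric mean of the root-$n$ radius and the concentration radius $n^{-1/d}$. At positive Lipschitz densities, the optimal order is exactly $n^{-1/4-1/\max(d,4)}$. The lower bounds hold for ambiguity sets of any shape and center, and they allow a data-dependent remainder.

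## 1. Introduction

Wasserstein distributionally robust optimization (DRO) evaluates a loss $f$ by

$$\sup_{Q:\,\mathcal W_2(Q,P_n)\le\rho_n}\mathbb E_Q[f],$$

where $P_n$ is the empirical distribution of $n$ independent draws from an unknown distribution $P$. The radius $\rho_n$ should be just large enough for this value to exceed $\mathbb E_P[f]$ with high probability.

Mohajerin Esfahani and Kuhn [15] choose a ball that contains $P$. In dimension $d\ge3$, this requires a radius of order at least $n^{-1/d}$. Gao [8] showed that much less is needed if $P$ satisfies the transportation-information inequality $T_2(\tau)$. For smooth losses, a radius $\tilde O(\sqrt{\tau/n})$ then suffices, up to a remainder $\tilde O(\tau/n)$.

Both the radius and the remainder involve $\tau$, which is a property of the unknown distribution. This constant has no useful upper confidence bound, because emptying a very thin slab makes it enormous without visibly changing the sample. That observation does not settle the matter, since a very thin slab is also harmless to DRO. The question is whether the sample can certify the radius itself. We show that the answer depends on the dimension.

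**THEOREM (INFORMAL).** *Consider data-driven, loss-independent ambiguity sets that are valid for every distribution on $[0,1]^d$ satisfying $T_2$ with some finite constant. Measure their size by the $\mathcal W_2$-diameter plus the square root of the remainder.*

*(I) In the worst case over distributions satisfying $T_2(\tau_0)$, for a constant $\tau_0=\tau_0(d)$, the optimal size is of order $n^{-1/2}$ if $d\le2$. If $d\ge3$, it lies between constant multiples of*

$$n^{-1/4}(n\log n)^{-1/(2d)}\quad\text{and}\quad n^{-1/4-1/(2d)}.$$

*(II) At each positive Lipschitz density, the optimal size is of order $n^{-1/2}$ if $d\le4$, and of order $n^{-1/4-1/d}$ if $d\ge5$.*

The formal results also allow a prior bound $\tau\le\bar\tau$. The optimal size is then the smaller of the rate above and $\sqrt{\bar\tau/n}$. In particular, when $d\ge5$, a pessimistic prior bound must be paid in full for all large $n$, even if the data are uniform. In this sense the radius of [8] cannot be improved by looking at the data.

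These rates have a common explanation. A sample can verify a Poincaré inequality only down to some spatial resolution $r$, and the unverified scales add $r/\sqrt n$ to the squared radius. The resolution is about $n^{-1/d}$ in general and $n^{-2/d}$ at positive Lipschitz densities.

For the lower bounds, we break the distribution into weakly connected islands of width about $r$. A first-passage distance then gives a smooth loss that is flat on the islands but increases across the cube. For the upper bounds, we prove an interpolation inequality that produces the geometric mean, and we use collision counts to reach the finer resolution.

**Related Work**

Guarantees without a remainder were obtained after [8] by Azizian et al. [1] and Le and Malick [12]. The first has a root-$n$ radius under structural assumptions. The second needs little regularity and has a transport budget of order $n^{-1/2}$, which for quadratic cost is a $\mathcal W_2$-radius of order $n^{-1/4}$. In both, the constants depend on $P$. Blanchet et al. [3] calibrate the radius asymptotically for a given loss, and Guo [10] studies learned radii with conformal calibration. We know of no earlier lower bound or optimal rate for the calibration problem considered here.

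Our question belongs to the theory of honest inference [6, 14]. Deo and Randrianarisoa [5] study Wasserstein confidence sets that adapt to smoothness, and they also find a transition at $d=4$. Their sets must contain $P$, whereas ours need only bound each loss. Pillaud-Vivien et al. [18] estimate Poincaré constants consistently, which does not give a uniformly valid upper bound.

Several of our tools are borrowed. The $n^2$-cell collision threshold is familiar from [13, 17], and moment matching for Poisson mixtures follows Wu and Yang [19]. The path counting is standard in first-passage percolation [11]. Confidence bounds from divergence balls appear, for example, in [7].

Section 2 sets up the problem. Sections 3 and 4 give the lower and upper bounds, Section 5 gives applications, and Section 6 concludes. The appendices contain the proofs.

## 2. Calibration Rules and the Root-$n$ Benchmark

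**Notation.** Let $\mathcal Z=[0,1]^d$ with the Euclidean norm, and let $z^{(1)}$ be the first coordinate of $z$. We write $Pf=\mathbb E_P[f]$ and $\|\nabla f\|_{P,2}=(P\|\nabla f\|^2)^{1/2}$. Probabilities for an i.i.d. sample $z_1,\dots,z_n$ from $P$ are denoted by $\Pr_P$.

Let $\mathcal T(\tau)$ be the set of distributions $P$ on $\mathcal Z$ that satisfy $T_2(\tau)$, that is,

$$\mathcal W_2(Q,P)^2\le\tau H(Q\|P)\quad\text{for all }Q,$$

where $H$ is relative entropy. Put $\mathcal T(\infty)=\bigcup_{\tau<\infty}\mathcal T(\tau)$. For $\Lambda\ge1$, let $\mathcal D(\Lambda)$ be the set of distributions on $\mathcal Z$ with density in $[1/\Lambda,\Lambda]$. Let $\mathcal F$ be the set of functions on $\mathbb R^d$ with 1-Lipschitz gradient. Up to scaling, this is Assumption 2 of [8].

Fix $\delta\in(0,1/3)$. Unless stated otherwise, the constants $c,C>0$, the $o(1)$ terms and the meaning of "large $n$" depend only on $d,\delta,\Lambda$.

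**DEFINITION 1 (CALIBRATION RULE).** A *rule* maps the sample to a nonempty set $\mathcal U_n$ of distributions on $\mathbb R^d$ with finite second moments, and to a remainder $\epsilon_n\ge0$. Its *size* is

$$s_n=\operatorname{diam}_{\mathcal W_2}(\mathcal U_n)+\sqrt{\epsilon_n}.$$

It is *valid over* a class $\mathcal M$ if, for each $P\in\mathcal M$ and each $f\in\mathcal F$, the inequality

$$Pf\le\sup_{Q\in\mathcal U_n}Qf+\epsilon_n\tag{1}$$

holds with probability at least $1-\delta$. We assume that these quantities are measurable.

Validity is required for one loss at a time, which only strengthens our lower bounds. The rule does not inspect the loss. A radius computed from the sample, a covering number and a smoothness constant is of this kind.

**PROPOSITION 1.** *Let $A>0$ and $r\ge0$. Suppose a distribution $P$ on $\mathcal Z$ satisfies*

$$\operatorname{Var}_P(f)^{1/2}\le A\big(\|\nabla f\|_{P,2}+r\big),\qquad\forall f\in\mathcal F.\tag{2}$$

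*Let $\mathcal U_n$ be the ball of radius $\rho=2A/\sqrt{\delta n}$ around $P_n$, and let*

$$\epsilon_n=\rho\big(r+4\sqrt{d/(\delta n)}\big)+\rho^2/2.$$

*Then for each $f\in\mathcal F$, (1) holds with probability at least $1-\delta/2$.*

The inequality $T_2(\tau)$ implies the Poincaré inequality, which gives (2) with $A=\sqrt{\tau/2}$ and $r=0$ [9, 16]. So for $\bar\tau\ge1$, a rule of size $C\sqrt{\bar\tau/n}$ is valid over $\mathcal T(\bar\tau)$. This is the single-loss form of the guarantee in [8].

## 3. Lower Bounds

### 3.1. Reduction to a Pair of Losses

A valid set must also cover small tilts of $P$ in two opposite directions. A pair of Kantorovich potentials turns this requirement into a bound on its size.

**LEMMA 1.** *Let $Pu=0$, $|u|\le1$ on $\mathcal Z$, $a=\delta/4$, and $P^\pm=(1\pm au/\sqrt n)P$. Let $f^\pm\in\mathcal F$ satisfy $f^+(z)+f^-(z')\le\|z-z'\|^2$ for all $z,z'\in\mathbb R^d$. Then any rule valid over $\{P^+,P^-\}$ satisfies*

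$$\Pr\nolimits_P\{2s_n^2\ge P^+f^++P^-f^-\}\ge1-5\delta/2.$$

### 3.2. Random Islands

Fix $P_0\in\mathcal D(\Lambda)$ and a perfect square $m$ with $m^d\ge n$. Divide $\mathcal Z$ into *cells* $\omega$ of side $r=1/m$. Call a random variable $V$ *admissible* if

$$0\le V\le\log^3n,\qquad1\le\mathbb EV\le13.$$

Give the cells i.i.d. weights $V_\omega$ distributed as $V$. For $\eta\in(0,1]$, define

$$\mu_V=\sum_\omega(V_\omega+\eta)\,P_0|_\omega,\qquad P_V=\mu_V/\mu_V(\mathcal Z).$$

If $V$ is usually zero, the cells of nonzero weight form islands, joined only by a background of density about $\eta$.

**PROPOSITION 2.** *There are $q=q(d)\in(0,1)$ and $\tau_0=\tau_0(d,\Lambda)\ge1$ with the following property. Let $\tau_0\le\bar\tau<\infty$ and $\eta=\tau_0/\bar\tau$, and let $V$ be admissible. With probability $1-o(1)$ over the weights:*

*(I) If $V\ge1$ almost surely, then $P_V\in\mathcal T(\tau_0)$.*

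*(II) If $\Pr\{V\ne0\}\le q$, then every rule valid over $\mathcal T(\bar\tau)$ satisfies*

$$\Pr\nolimits_{P_V}\Big\{s_n^2\ge c\min\Big(\frac{\bar\tau}n,\frac r{\sqrt n}\Big)\Big\}\ge1-5\delta/2.$$

### 3.3. Hiding the Islands

When there are many more than $n^2$ cells, the sample cannot distinguish $P_V$ from $P_0$. This gives a lower bound at each individual density.

**THEOREM 1 (Pointwise lower bound).** *Let $P_0\in\mathcal D(\Lambda)$ and $\bar\tau\in[\tau_0,\infty]$. For large $n$, every rule valid over $\mathcal T(\bar\tau)$ satisfies*

$$\Pr\nolimits_{P_0}\Big\{s_n\ge c\min\Big(\sqrt{\bar\tau/n},\ n^{-1/4-1/\max(d,4)}\Big)\Big\}\ge1-3\delta.$$

Much larger islands can be hidden if we compare them with a rough density whose transport constant is still bounded.

**THEOREM 2 (Minimax lower bound).** *Let $d\ge3$, $\tau_0=\tau_0(d,1)$ and $\bar\tau\in[\tau_0,\infty]$. For large $n$ and every rule valid over $\mathcal T(\bar\tau)$, there is $P\in\mathcal T(\tau_0)$ such that*

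$$\Pr\nolimits_P\Big\{s_n\ge c\min\Big(\sqrt{\bar\tau/n},\ n^{-1/4}(n\log n)^{-1/(2d)}\Big)\Big\}\ge1-3\delta.$$

In both theorems, neither $c$ nor the required sample size depends on $\bar\tau$.

## 4. Matching Finite-Sample Guarantees

Proposition 1 attains the first term of each minimum. We now give rules for the second terms. Both are valid for every distribution on $\mathcal Z$.

### 4.1. A Radius with No Unknown Constant

Let $\mathsf h(\mu,\nu)^2=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$. For $t>0$, take the smallest Wasserstein ball around $P_n$ that contains a Hellinger ball:

$$\hat\rho_n(t)=\sup\big\{\mathcal W_2(Q,P_n):\ Q(\mathcal Z)=1,\ \mathsf h(Q,P_n)\le20\sqrt{t/n}\big\}.$$

**THEOREM 3 (Geometric-mean radius).** *Let $P$ be any distribution on $\mathcal Z$.*

*(I) For each bounded Borel $f$ on $\mathcal Z$, with probability at least $1-2e^{-t}$,*

$$Pf\le\sup\{Qf:\ Q(\mathcal Z)=1,\ \mathcal W_2(Q,P_n)\le\hat\rho_n(t)\}.$$

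*(II) If $P\in\mathcal T(\tau)$ with $1\le\tau<\infty$, then*

$$\mathbb E\,\hat\rho_n(t)^2\le C\Big(\sqrt{\frac{\tau t}n}\cdot n^{-1/\max(d,2)}+\frac{\tau t}n\Big).$$

With $t=\log(2/\delta)$, this rule has no remainder and matches Theorem 2 up to the factor $(\log n)^{1/(2d)}$. For $d\le2$, it attains $\sqrt{\tau/n}$ without knowing $\tau$.

### 4.2. Lipschitz Densities

At a positive Lipschitz density, counting close pairs of observations certifies (2) with $r\asymp n^{-2/d}$. This is far below the typical spacing of the sample.

**THEOREM 4 (Sharp pointwise rate).** *For each $\Lambda\ge1$ and large $n$, there is a rule, valid over all distributions on $\mathcal Z$, such that*

$$\Pr\nolimits_P\big\{s_n\le Cn^{-1/4-1/\max(d,4)}\big\}\ge1-\delta$$

*for every $P\in\mathcal D(\Lambda)$ with $\Lambda$-Lipschitz density. Its ambiguity set is a Wasserstein ball around $P_n$.*

This matches Theorem 1 up to constants in every dimension, including the critical dimension $d=4$.

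## 5. Applications

**EXAMPLE 1 (GRADIENT REGULARIZATION).** Suppose $\lambda_n,\epsilon_n\ge0$ are computed from the sample, and that for each $P\in\mathcal T(\bar\tau)$ and $f\in\mathcal F$,

$$Pf\le P_nf+\lambda_n\|\nabla f\|_{P_n,2}+\epsilon_n$$

with probability at least $1-\delta$. By (3) in Appendix A, the ball of radius $\lambda_n$ with remainder $\epsilon_n+\lambda_n^2/2$ is valid. Hence Theorems 1 and 2 apply to $\lambda_n+\sqrt{\epsilon_n}$. If $d\ge3$, $\bar\tau=\infty$ and $\lambda_n=\tilde O(n^{-1/2})$, the worst-case remainder over $\mathcal T(\tau_0)$ is at least of order $n^{-1/2}(n\log n)^{-1/d}$. When the constant is known, $O(1/n)$ suffices. ♣

**EXAMPLE 2 (PARAMETRIC LOSSES).** Let $\{f_\theta\}$ be a family of bounded Borel losses with a $1/n$-cover of cardinality $N$ in the supremum norm. Apply Theorem 3 with radius $\hat\rho_n(t+\log N)$ to each element of the cover. With probability at least $1-2e^{-t}$, the robust loss plus $2/n$ bounds $Pf_\theta$ for all $\theta$. Thus the covering argument of [8, Section 4.1] can be used without knowing $\tau$, at the geometric-mean radius. ♣

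## 6. Concluding Remarks

The root-$n$ radius can be certified from data over a whole class $\mathcal T(\tau_0)$ exactly when $d\le2$, and at positive Lipschitz densities exactly when $d\le4$. Three matters remain.

*The logarithm.* We have not closed the factor $(\log n)^{1/(2d)}$ between Theorems 2 and 3.

*Rules that use the loss.* Our lower bounds do not cover cross-validation or profile-based calibration [3], which evaluate the given loss on the sample. They show that, in high dimensions, a valid root-$n$ radius needs either such information or prior knowledge of the distribution.

*Computation.* The radius $\hat\rho_n$ is defined by a convex maximization problem. We do not claim that it can be computed efficiently.

## Appendix A: Proofs for Section 2

*Proof of Proposition 1.* Put $G=\|\nabla f\|$, $\gamma=\|\nabla f\|_{P,2}$ and $\gamma_n=\|\nabla f\|_{P_n,2}$. Move each $z_i$ by $\rho\nabla f(z_i)/\gamma_n$, or leave it fixed if $\gamma_n=0$. As in [8, Lemma 2], Taylor's inequality gives

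$$\sup_{\mathcal W_2(Q,P_n)\le\rho}Qf\ge P_nf+\rho\gamma_n-\rho^2/2.\tag{3}$$

Since $G$ is 1-Lipschitz, $|G^2-\gamma^2|\le\sqrt d\,(G+\gamma)$ on $\mathcal Z$. Hence $\operatorname{Var}_P(G^2)\le4d\gamma^2$. By two applications of Chebyshev's inequality, with probability at least $1-\delta/2$,

$$Pf-P_nf\le\rho(\gamma+r),\qquad\gamma^2-\gamma_n^2\le4\gamma\sqrt{d/(\delta n)}.$$

The second inequality implies $\gamma\le\gamma_n+4\sqrt{d/(\delta n)}$. Now apply (3). □

## Appendix B: Proofs for Section 3

*Proof of Lemma 1.* We have $H(P^\pm\|P)\le\chi^2(P^\pm\|P)\le a^2/n$. By Pinsker's inequality, the sample laws under $P^\pm$ and $P$ are within $a$ in total variation. So under $P$, with probability at least $1-2\delta-2a$, inequality (1) holds for both $(P^+,f^+)$ and $(P^-,f^-)$. Add the two inequalities and use $Qf^++Q'f^-\le\mathcal W_2(Q,Q')^2$. This gives

$$P^+f^++P^-f^-\le\operatorname{diam}(\mathcal U_n)^2+2\epsilon_n\le2s_n^2.\qquad\square$$

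### B.1. Proof of Proposition 2

**LEMMA 2.** *Divide $\mathcal Z$ into blocks $R$ of side $1/k$, where $k\ge1$ is an integer. Suppose $P$ has density in $[\eta/A,Ak]$, and $P(R)\le A|R|$ for every block. Then $P\in\mathcal T(C_{d,A}/\eta)$.*

*Proof.* Constants here depend on $d$ and $A$. Let $b=2+2/d$ and let $g$ be smooth. Write $g_k$ for its blockwise Lebesgue average and $\bar g$ for its Lebesgue average over $\mathcal Z$. Since $1+d/b-d/2\ge1/2$, the Sobolev–Poincaré inequality gives

$$\|g-g_k\|_{L^b(R)}\le Ck^{-1/2}\|\nabla g\|_{L^2(R)}.$$

Sum the $b$-th powers over the blocks and use $b>2$ to get

$$\|g-g_k\|_{L^b(P)}\le C(Ak)^{1/b}k^{-1/2}\|\nabla g\|_{L^2(\mathcal Z)}\le C\|\nabla g\|_{L^2(\mathcal Z)}.$$

The block condition and Jensen's inequality give

$$\|g_k-\bar g\|_{L^b(P)}\le A^{1/b}\|g-\bar g\|_{L^b(\mathcal Z)}\le C\|\nabla g\|_{L^2(\mathcal Z)}.$$

By the lower bound on the density, $g_0=g-Pg$ therefore satisfies $\|g_0\|_{L^b(P)}^2\le(C/\eta)P\|\nabla g\|^2$.

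Rothaus's lemma [2, Lemma 5.1.4] states that $\operatorname{Ent}_P(g^2)\le\operatorname{Ent}_P(g_0^2)+2Pg_0^2$. Jensen's inequality gives

$$\operatorname{Ent}_P(g_0^2)\le\frac b{b-2}\,Pg_0^2\,\log\frac{\|g_0\|_{L^b(P)}^2}{Pg_0^2}\le\frac b{b-2}\|g_0\|_{L^b(P)}^2.$$

Thus $\operatorname{Ent}_P(g^2)\le(C/\eta)P\|\nabla g\|^2$ for all smooth $g$. By the Otto–Villani theorem [4, 16], an absolutely continuous distribution satisfying this log-Sobolev inequality satisfies $T_2(C/\eta)$. □

*Proof of Proposition 2.* Set $\tau_0=\max(1,C_{d,60\Lambda})$.

*Step 1: transport constants.* Let $k=\sqrt m$, so that each block contains $k^d$ cells. Call the weights *regular* if

$$\tfrac12\le\sum_{\omega\subset R}V_\omega\frac{P_0(\omega)}{P_0(R)}\le14\quad\text{for every block }R.$$

The coefficients in this sum add up to one and are at most $\Lambda^2k^{-d}$. By Hoeffding's inequality, regularity fails with probability at most $2k^d\exp(-ck^d/\log^6n)$. This is $o(1)$ because $k^d\ge\sqrt n$.

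For regular weights and large $n$, we have $\mu_V(\mathcal Z)\in[1/2,15]$, the density of $P_V$ lies in $[\eta/(15\Lambda),2\Lambda k]$, and

$$|R|/(30\Lambda)\le P_V(R)\le30\Lambda|R|.\tag{4}$$

By Lemma 2, every distribution between $P_V/2$ and $2P_V$ belongs to $\mathcal T(\tau_0/\eta)=\mathcal T(\bar\tau)$. If $V\ge1$, the density bound holds with $1$ in place of $\eta$. This proves (I).

*Step 2: a first-passage distance.* Extend the grid to $\mathbb R^d$, with zero weights outside $\mathcal Z$. Two cells *touch* if their closures meet. Call a cell *free* if it touches a cell of nonzero weight, possibly itself. A *path* is a sequence of cells in which consecutive cells touch.

Let $N(\omega)$ be the least number of non-free cells on a path from a cell in $\{z^{(1)}\le0\}$ to $\omega$. The values of $N$ on touching cells differ by at most one, and they agree if both cells are free. Put $D(z)=rN(\omega)$ for $z\in\omega$. A straight path shows that $0\le D(z)\le z^{(1)}+2r$ on $\mathcal Z$.

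Let $\ell=\lceil m/2\rceil$. At most $m^d3^{d\ell}$ self-avoiding paths of $\ell$ cells end in $\mathcal Z$. Suppose at least half the cells of such a path are free. Then at least $\ell/(2\cdot3^d)$ of the at most $3^d\ell$ cells touching it have nonzero weight. The probability that this happens for some path is at most

$$m^d\,3^{d\ell}\,2^{3^d\ell}\,q^{\ell/(2\cdot3^d)},$$

which is $o(1)$ if $q=q(d)$ is small enough. Outside this event, the last $\ell$ cells of a self-avoiding minimizing path show that

$$D\ge1/4\quad\text{on }\mathcal Z\cap\{z^{(1)}\ge1/2\}.$$

Fix regular weights with this property, and write $P=P_V$.

*Step 3: the losses.* Let $G$ be the convolution of $D$ with a fixed smooth probability kernel, rescaled to have support in the ball of radius $r/4$. On that ball around $z$, the function $D$ differs from $D(z)$ by at most $r$. Therefore

$$|G-D|\le r,\qquad\|\nabla^jG\|\le Cr^{1-j}\quad(j=1,2,3).$$

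Moreover, $\nabla G=0$ on each cell of nonzero weight, because all cells touching it have the same value of $N$.

For large $n$, we have $0\le G\le2$ on $\mathcal Z$. The values of $G$ on $\mathcal Z\cap\{z^{(1)}\ge1/2\}$ exceed those on $\mathcal Z\cap\{z^{(1)}\le1/16\}$ by at least $1/8$. Both slabs have $P$-mass at least $c$ by (4), so $\operatorname{Var}_P(G)\ge c$.

For $0<h\le c_0r$, put

$$g=hG,\qquad\phi=\tfrac12\|\nabla g\|^2,\qquad f^\pm=\pm g-\phi.$$

Then $\|\nabla^2g\|\le Cc_0$ and $\|\nabla^2\phi\|\le Cc_0^2$. Choose $c_0$ so small that $g,f^+,f^-\in\mathcal F$. Taylor's inequality gives

$$f^+(z)+f^-(z')\le\|\nabla g(z)\|\,\|z-z'\|+\tfrac12\|z-z'\|^2-\tfrac12\|\nabla g(z)\|^2\le\|z-z'\|^2.$$

Apply Lemma 1 with $u=(G-PG)/2$. By Step 1, $P^\pm\in\mathcal T(\bar\tau)$. The cells of zero weight have total $P$-mass at most $2\eta$, so $P\phi\le Ch^2\eta$. Hence

$$P^+f^++P^-f^-=\frac{ah}{\sqrt n}\operatorname{Var}_P(G)-2P\phi\ge\frac{c_1h}{\sqrt n}-C_1h^2\eta.$$

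Take $h=\min\{c_0r,\ c_1/(2C_1\eta\sqrt n)\}$. The right side is then at least $c_1h/(2\sqrt n)\ge c\min(r/\sqrt n,\bar\tau/n)$. This proves (II). □

### B.2. Proofs of Theorems 1 and 2

Let $\mathsf M_V$ be the law of a sample of size $n$ from $P_V$, averaged over the weights. Put $\lambda_\omega=4nP_0(\omega)$, and let $\operatorname{Poi}(\lambda V)$ denote the Poisson mixture with random mean $\lambda V$.

**LEMMA 3.** *For admissible $V,V'$, with the same $P_0$, $m$ and $\eta$,*

$$\operatorname{TV}(\mathsf M_V,\mathsf M_{V'})\le\operatorname{TV}\Big(\bigotimes_\omega\operatorname{Poi}(\lambda_\omega V),\ \bigotimes_\omega\operatorname{Poi}(\lambda_\omega V')\Big)+o(1).$$

*Proof.* Apply the same randomized map to both count vectors. Add an independent $\operatorname{Poi}(\lambda_\omega\eta)$ variable to each count, and draw that many points from $P_0(\cdot\mid\omega)$. Then shuffle all the points and keep the first $n$.

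Given the weights, the points form a Poisson process of intensity $4n\mu_V$. Given also that there are at least $n$ points, the output has law $P_V^{\otimes n}$. For regular weights, the expected number of points is at least $2n$. So the output law is within $o(1)$ of $\mathsf M_V$, and likewise for $V'$. □

In both theorems we may assume $\bar\tau<\infty$, since the case $\bar\tau=\infty$ follows from the case $\bar\tau=n$.

*Proof of Theorem 1.* First let $d\le4$. Apply Lemma 1 to $P_0$ with

$$u=z^{(1)}-P_0z^{(1)},\qquad f^\pm=\pm hz^{(1)}-h^2/8,\qquad h=4aP_0u^2/\sqrt n.$$

Lemma 2 with $k=\eta=1$ gives $P^\pm\in\mathcal T(\tau_0)$. Also $P^+f^++P^-f^-=4a^2(P_0u^2)^2/n\ge c/n$, as required.

Now let $d\ge5$. Let $V=1/q$ with probability $q$ and $V=0$ otherwise. Let $V'=1$, so that $P_{V'}=P_0$. For $\lambda\le1$ and an independent copy $\tilde V$ of $V$,

$$1+\chi^2\big(\operatorname{Poi}(\lambda V)\,\|\operatorname{Poi}(\lambda)\big)=\mathbb Ee^{\lambda(V-1)(\tilde V-1)}\le1+C\lambda^2.$$

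Let $m$ be the smallest perfect square with $m^d\ge Bn^2$. The $\chi^2$-divergence between the product laws in Lemma 3 is at most

$$\exp\Big(C\sum_\omega\lambda_\omega^2\Big)-1\le e^{C/B}-1.$$

For a large constant $B$, we obtain $\operatorname{TV}(\mathsf M_V,P_0^{\otimes n})\le\delta/4+o(1)$. The event in Proposition 2(II) therefore has probability at least $1-11\delta/4-o(1)$ under $P_0$. Since $r\asymp n^{-2/d}$, the theorem follows. □

Theorem 2 needs weights with many matching moments. The next lemma is a variant of the construction in [19].

**LEMMA 4.** *Let $B=17/q$ and let $L\ge1$ be an integer. There are random variables $V\in[0,BL^2]$ and $V'\in[1,BL^2]$ with the same first $L$ moments, such that $\Pr\{V\ne0\}\le q$ and $1\le\mathbb EV\le13$.*

*Proof.* Take the nodes $x_{-1}=1$, $x_0=B/2$ and $x_j=Bj^2$ for $1\le j\le L$. By Lagrange interpolation, every polynomial $p$ of degree at most $L$ satisfies

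$$p(0)=\sum_jw_jp(x_j),\qquad w_j=\prod_{i\ne j}\frac{x_i}{x_i-x_j}.$$

Here $w_{-1}>0$. Since $\prod_{i\ge1}(1-1/(2i^2))^{-1}<3$, we have $|w_0|\le12/B$. For $j\ge1$,

$$|w_j|=\frac1{Bj^2-1}\cdot\frac1{2j^2-1}\cdot\frac{2(L!)^2}{(L-j)!\,(L+j)!}\le\frac4{Bj^4}.$$

Thus $\sum_{j\ge0}|w_j|\le17/B$ and $\sum_{j\ge0}|w_j|x_j\le13$.

Let $w_j^\pm$ be the positive and negative parts of $w_j$, and put $Z=1+\sum_jw_j^-=\sum_jw_j^+$. Give $V$ mass $1/Z$ at $0$ and mass $w_j^-/Z$ at $x_j$. Give $V'$ mass $w_j^+/Z$ at $x_j$. Their moments agree by the interpolation identity. The two sums above give $\Pr\{V\ne0\}\le q$ and $\mathbb EV\le13$. Finally, $\mathbb EV=\mathbb EV'\ge1$. □

*Proof of Theorem 2.* Let $P_0$ be uniform and $L=\lceil2\log_2n\rceil$. Take $V,V'$ from Lemma 4, which are admissible for large $n$. Let $m$ be the smallest perfect square with $m^d\ge16eBnL$. Then $r\asymp(n\log n)^{-1/d}$. With $\lambda=4n/m^d$, both $\lambda V$ and $\lambda V'$ are at most $M=L/(4e)$.

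Expand the Poisson probabilities as

$$\frac{e^{-x}x^j}{j!}=\sum_{i\ge j}\frac{(-1)^{i-j}x^i}{j!\,(i-j)!}.$$

The terms with $i\le L$ have the same expectation under both mixtures. Hence

$$\operatorname{TV}\big(\operatorname{Poi}(\lambda V),\operatorname{Poi}(\lambda V')\big)\le\sum_{i>L}\frac{(2M)^i}{i!}\le\sum_{i>L}2^{-i}\le n^{-2}.$$

There are $O(n\log n)$ cells, so Lemma 3 gives $\operatorname{TV}(\mathsf M_V,\mathsf M_{V'})=o(1)$.

The event in Proposition 2(II) thus has probability at least $1-5\delta/2-o(1)$ under $\mathsf M_{V'}$. By Proposition 2(I), $P_{V'}\in\mathcal T(\tau_0)$ with probability $1-o(1)$. Some realization in $\mathcal T(\tau_0)$ therefore gives that event probability at least $1-3\delta$. □

## Appendix C: Proofs for Section 4

### C.1. Proof of Theorem 3

*Proof of Theorem 3(I).* Put $Y=f-Pf$ and $b=\sup_{\mathcal Z}Y$. If $b=0$, then $P_nf=Pf$ almost surely, so assume $b>0$. Set $v=12t/n$ and $T=\max(\lambda Y,-1)$, where $\lambda$ is the largest number in $(0,1/b]$ for which $PT^2\le v$. By continuity, either $PT^2=v$ or $\lambda=1/b$.

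We have $|T|\le1$, $PT\ge0$ and

$$\lambda(1+T)Y=T+T^2\in[-1/4,2],\qquad P(T+T^2)^2\le4v.$$

By Bernstein's inequality, with probability at least $1-2e^{-t}$,

$$P_n(T+T^2)\ge PT^2-\sqrt{8vt/n}-\frac{3t}{2n}\ge PT^2-v,\qquad P_nT^2\le2v.$$

Choose $z_*\in\mathcal Z$ with $Y(z_*)\ge b/2$. Let $\mu$ be $(1+T)P_n$ plus an atom of mass $2v$ at $z_*$. On the event above,

$$\mu Y\ge(PT^2-v)/\lambda+vb\ge0,\qquad\mathsf h(\mu,P_n)\le\sqrt{P_nT^2}+\sqrt{2v}\le2\sqrt{2v}.$$

So $Q=\mu/\mu(\mathcal Z)$ satisfies $Qf\ge Pf$. Since $\mathsf h(Q,\mu)=|\sqrt{\mu(\mathcal Z)}-1|\le\mathsf h(\mu,P_n)$, we get $\mathsf h(Q,P_n)\le4\sqrt{2v}\le20\sqrt{t/n}$. Hence $\mathcal W_2(Q,P_n)\le\hat\rho_n(t)$. □

Part (II) rests on two lemmas. The first amplifies a perturbation of the empirical distribution, transfers it to $P$, and scales the cost back by convexity.

**LEMMA 5 (Interpolation).** *Let $P\in\mathcal T(\tau)$ with $\tau\ge1$. Let $\tilde P,\mu,Q$ be distributions on $\mathcal Z$ with $P/2\le\tilde P\le2P$ and $\mathsf h(Q,\mu)\le\alpha$. Put $W=\mathcal W_2(\mu,\tilde P)$. Then*

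$$\mathcal W_2(Q,\mu)^2\le C(\alpha\sqrt\tau\,W+\alpha^2\tau).$$

*Proof.* Fix $\theta\in(0,1/8]$. Write $Q=(1+u_0)\mu+Q^\perp$ with $Q^\perp$ singular to $\mu$, and put $u_1=u_0\mathbf 1\{|u_0|\le\theta\}$. The inequality $(\sqrt{1+x}-1)^2\ge x^2/(4+2|x|)$ gives

$$\mu u_1^2\le5\alpha^2,\qquad|\mu u_1|\le\mu|u_0-u_1|+Q^\perp(\mathcal Z)\le5\alpha^2/\theta.$$

Let $u=u_1-\mu u_1$ and $Q_1=(1+u)\mu$. Then $\operatorname{TV}(Q,Q_1)\le5\alpha^2/\theta$, so

$$\mathcal W_2(Q,Q_1)^2\le5d\alpha^2/\theta.$$

Put $w=u/(8\theta)$ and $Q_2=(1+w)\mu$. Here $|w|\le1/4$ and $Q_1=(1-8\theta)\mu+8\theta Q_2$. By convexity,

$$\mathcal W_2(Q_1,\mu)^2\le8\theta\,\mathcal W_2(Q_2,\mu)^2.$$

Let $(X,\tilde X)$ be an optimal coupling of $\mu$ and $\tilde P$. Put $\tilde w(\tilde X)=\mathbb E[w(X)\mid\tilde X]$ and $Q_3=(1+\tilde w)\tilde P$. Reweighting the coupling by $1+w(X)$ shows that $\mathcal W_2(Q_2,Q_3)^2\le2W^2$.

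The function $\xi=2\tilde w\,d\tilde P/dP$ satisfies $|\xi|\le1$, $P\xi=0$ and $P\xi^2\le8\mu w^2\le\alpha^2/\theta^2$. Also

$$Q_3=(\tilde P-P/2)+\tfrac12(1+\xi)P.$$

Leave the mass $\tilde P-P/2$ in place and apply $T_2(\tau)$ to the rest. This gives

$$\mathcal W_2(Q_3,\tilde P)^2\le\tfrac\tau2H\big((1+\xi)P\,\|\,P\big)\le\tau\alpha^2/\theta^2.$$

By the triangle inequality, $\mathcal W_2(Q_2,\mu)\le3W+\sqrt\tau\alpha/\theta$. Altogether,

$$\mathcal W_2(Q,\mu)^2\le C(\theta W^2+\tau\alpha^2/\theta).$$

Take $\theta=\min(1/8,\ \alpha\sqrt\tau/W)$. □

**LEMMA 6.** *Let $d'=\max(d,2)$. For any distribution $P$ on $\mathcal Z$, one can construct jointly with the sample a distribution $\tilde P$ such that $P/2\le\tilde P\le2P$ and $\mathbb E\,\mathcal W_2(P_n,\tilde P)^2\le Cn^{-2/d'}$.*

*Proof.* Let $\gamma:[0,1]\to\mathcal Z$ be a surjective $1/d$-Hölder curve, such as Hilbert's. Lift $P$ to $[0,1]$ by the Borel map $z\mapsto\min\gamma^{-1}(z)$. Let $\Gamma$ be $\gamma$ composed with the quantile function of the lift. We may take $z_i=\Gamma(U_i)$, where the $U_i$ are independent and uniform. Since the quantile function is monotone, every partition of $(0,1)$ into intervals satisfies

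$$\sum_I\operatorname{diam}\Gamma(I)^{d'}\le C.\tag{5}$$

Let $\nu_n$ be the empirical distribution of the $U_i$. Call a dyadic interval *balanced* if $|I|/2\le\nu_n(I)\le2|I|$. Starting from the whole interval, split an interval whenever both halves are balanced. The process stops, because balanced intervals have length at least $1/(2n)$.

Let $\tilde P$ be the image under $\Gamma$ of the density equal to $\nu_n(I)/|I|$ on each final interval $I$. Then $P/2\le\tilde P\le2P$, and

$$\mathcal W_2(P_n,\tilde P)^2\le2\sum_{I\text{ final}}|I|\operatorname{diam}\Gamma(I)^2.$$

By Chernoff's bound, a given interval of length $2^{-j}$ is final with probability at most $4e^{-n2^{-j}/16}$. Applying (5) and Hölder's inequality at each level gives

$$\mathbb E\,\mathcal W_2(P_n,\tilde P)^2\le C\sum_{j\ge0}2^{-2j/d'}e^{-n2^{-j}/16}\le Cn^{-2/d'}.\qquad\square$$

*Proof of Theorem 3(II).* Apply Lemma 5 with $\mu=P_n$, $\alpha=20\sqrt{t/n}$ and $\tilde P$ from Lemma 6. Take the supremum over $Q$, and then expectations. □

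### C.2. Proof of Theorem 4

For $d\le2$, use Theorem 3, Markov's inequality and the inclusion $\mathcal D(\Lambda)\subset\mathcal T(\tau_0)$ from Lemma 2. So let $d\ge3$, and put $\kappa=2d/(d+2)$. Then $1<\kappa<\min(2,d/2)$.

Let $j_0$ and $J$ be the largest integers with $2^{j_0d}\le n/\log^2n$ and $2^{Jd}\le n^2$. Put $r_0=2^{-j_0}$ and $r=2^{-J}$. Then $r\asymp n^{-2/d}$, and $r_0$ equals $r^{1/2}$ up to logarithmic factors.

For any distribution $P$ on $\mathcal Z$, let $\pi_j$ be its histogram density on the dyadic cubes of side $2^{-j}$. Define

$$e_j=\|\pi_j-\pi_{j_0}\|_{L^2}^2,\qquad S=\sum_{j_0<j\le J}2^{-j\kappa}e_j.$$

**LEMMA 7.** *Let $A_0\ge1$. If $1/A_0\le\pi_{j_0}\le A_0$ and $S\le A_0r^\kappa$, then (2) holds with this $r$ and with $A$ depending only on $d$ and $A_0$.*

*Proof.* Constants here depend on $d$ and $A_0$. Call a cube of level $j>j_0$ *bad* if $|\pi_j-\pi_{j_0}|>1/(2A_0)$ on it. Starting at level $j_0$, split each cube of level less than $J$ that has no bad child.

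Every final cube $R$ has $P(R)/|R|\in[1/(2A_0),2A_0]$. By Markov's inequality, the final cubes of level $j<J$ have total volume at most $Ce_{j+1}$. Let $\ell(z)$ be the diameter of the final cube containing $z$. Then

$$\int_{\mathcal Z}\ell^\kappa\le C(S+r^\kappa)\le Cr^\kappa,\qquad\int_{\mathcal Z}\ell^4\le Cr_0^{4-\kappa}r^\kappa\le Cr^2.\tag{6}$$

Let $X\sim P$, and let $X'$ be uniform on the final cube containing $X$. Then $X'$ has density in $[1/(2A_0),2A_0]$, and $\|X-X'\|\le\ell(X')$. For $f\in\mathcal F$, the Sobolev–Poincaré inequality $\|f-\bar f\|_{L^2(\mathcal Z)}\le C\|\nabla f\|_{L^\kappa(\mathcal Z)}$ and (6) give

$$\operatorname{Var}(f(X'))^{1/2}\le C\big(\mathbb E\|\nabla f(X')\|^\kappa\big)^{1/\kappa}\le C(\|\nabla f\|_{P,2}+r).$$

Finally, $|f(X)-f(X')|\le\sqrt d\,\|\nabla f(X)\|+\ell(X')^2/2$. By (6), the $L^2$ norm of this difference is also at most $C(\|\nabla f\|_{P,2}+r)$. □

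Next we estimate $S$. Let $K_j(z,z')=2^{jd}$ if $z$ and $z'$ lie in the same cube of level $j$, and $K_j(z,z')=0$ otherwise. Put

$$\hat e_j=\binom n2^{-1}\sum_{i<i'}(K_j-K_{j_0})(z_i,z_{i'}),\qquad\hat S=\sum_{j_0<j\le J}2^{-j\kappa}\hat e_j.$$

**LEMMA 8.** *There is a constant $C_0$ such that, if $\pi_{j_0}\le4\Lambda$, then $|\hat S-S|\le S/2+C_0r^\kappa$ with probability at least $1-\delta/2$.*

*Proof.* By orthogonality, $\mathbb E\hat e_j=\|\pi_j\|_{L^2}^2-\|\pi_{j_0}\|_{L^2}^2=e_j$. Put $\beta_j=2^{jd/2}/n\le1$ and $y_j=\beta_j\|\pi_j\|_{L^2}$. The variance formula for U-statistics, together with $\|\pi_j\|_\infty\le2^{jd/2}\|\pi_j\|_{L^2}$, gives

$$\operatorname{Var}(\hat e_j)\le\frac4n\int(\pi_j-\pi_{j_0})^2\pi_j+\frac4{n^2}\mathbb E(K_j-K_{j_0})^2\le4y_je_j+8y_j^2.$$

Since $\|\pi_j\|_{L^2}^2\le4\Lambda+e_j$, we have $y_j\le2\sqrt\Lambda\,\beta_j+\sqrt{\beta_je_j}$. Two applications of Young's inequality now give

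$$\operatorname{Var}(\hat e_j)^{1/2}\le\sqrt{\delta/8}\,e_j+C\beta_j.$$

Because $\kappa<d/2$, we have $\sum_{j\le J}2^{-j\kappa}\beta_j\le Cr^\kappa$. Thus $\operatorname{Var}(\hat S)^{1/2}\le\sqrt{\delta/8}\,S+Cr^\kappa$. Chebyshev's inequality completes the proof. □

*Proof of Theorem 4.* Say that the sample *passes* if its empirical histogram at level $j_0$ takes values in $[1/(2\Lambda),2\Lambda]$ and $\hat S\le(C_0+2)r^\kappa$. Call $P$ *good* if $\pi_{j_0}$ takes values in $[1/(4\Lambda),4\Lambda]$ and $S\le(4C_0+4)r^\kappa$. By Lemma 7, all good distributions satisfy (2) with a common constant $A$.

If the sample passes, use the ball and remainder of Proposition 1 with these $A$ and $r$. Otherwise, use the ball of Theorem 3 with $t=\log(4/\delta)$.

*Validity.* If $P$ is good, each of the two outputs violates (1) with probability at most $\delta/2$. If $P$ is not good, we claim that the sample passes with probability at most $\delta/2$. When $\pi_{j_0}$ is out of range on some cube, this follows for large $n$ from Chernoff's bound on that cube, since $nr_0^d\ge\log^2n$. Otherwise $S>(4C_0+4)r^\kappa$, and it follows from Lemma 8. In every case, the total failure probability is at most $\delta$.

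*Size.* Let $P\in\mathcal D(\Lambda)$ have a $\Lambda$-Lipschitz density. Then $e_j\le Cr_0^2$. Since $\kappa<2$, it follows that $S\le Cr_0^{2+\kappa}\le r^\kappa$ for large $n$. By Lemma 8, Chernoff's bound and a union bound over the cubes of level $j_0$, the sample passes with probability at least $1-\delta/2-o(1)$. On that event,

$$s_n\le C\Big(n^{-1/2}+\sqrt{r/\sqrt n}\Big)\le Cn^{-1/4-1/\max(d,4)}.\qquad\square$$

## References

[1] W. Azizian, F. Iutzeler, J. Malick. Exact generalization guarantees for (regularized) Wasserstein distributionally robust models. arXiv:2305.17076.

[2] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[3] J. Blanchet, Y. Kang, K. Murthy. Robust Wasserstein profile inference and applications to machine learning. arXiv:1610.05627.

[4] S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.

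[5] N. Deo, T. Randrianarisoa. On adaptive confidence sets for the Wasserstein distances. *Bernoulli*, 2023.

[6] D. Donoho. One-sided inference about functionals of a density. *Ann. Statist.*, 1988.

[7] J. Duchi, H. Namkoong. Variance-based regularization with convex objectives. *J. Mach. Learn. Res.*, 2019.

[8] R. Gao. Finite-sample guarantees for Wasserstein distributionally robust optimization: Breaking the curse of dimensionality. arXiv:2009.04382.

[9] N. Gozlan, C. Léonard. Transport inequalities. A survey. arXiv:1003.3852.

[10] J. Guo. Learning the center and radius of Wasserstein ambiguity sets for data-driven decision making. arXiv:2608.18123.

[11] H. Kesten. Aspects of first passage percolation. *Lecture Notes in Math.* 1180, Springer, 1986.

[12] T. Le, J. Malick. Universal generalization guarantees for Wasserstein distributionally robust models. arXiv:2402.11981.

[13] Y. Lee, R. F. Barber. Distribution-free inference for regression: Discrete, continuous, and in between. *NeurIPS*, 2021.

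[14] M. Low. On nonparametric confidence intervals. *Ann. Statist.*, 1997.

[15] P. Mohajerin Esfahani, D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Math. Program.*, 2018.

[16] F. Otto, C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 2000.

[17] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 2008.

[18] L. Pillaud-Vivien, F. Bach, T. Lelièvre, A. Rudi, G. Stoltz. Statistical estimation of the Poincaré constant and application to sampling multimodal distributions. arXiv:1910.14564.

[19] Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
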